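# A short proof of the Bahadur representation for projection–pursuit estimators of common principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection–pursuit estimators of the principal axes shared by several populations maximize a pooled index, one direction at a time. Boente, Molina and Sued (2010) derived their Bahadur representation for identifiable directions and a smooth, nondegenerate population index, assuming uniform linear expansions of the sample quantities and an entropy bound. We give a short proof under the same assumptions. Consistency of all the directions follows from one inequality on the orthogonal group. The estimation errors then satisfy, exactly, the linear recursion that defines their limit, with consistently estimated coefficients, so no preliminary rate of convergence is needed. We also correct the eigenvalue expansion, which lacks a term. That term is negligible for elliptical populations with common axes and an equivariant scale, but an example shows that it cannot be dropped in general.

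*Some key words:* Bahadur representation; Common principal components; Consistency; Projection–pursuit; Robust estimation.

## 1 Introduction

When the same $p$ variables are measured in $k$ populations, it is often reasonable to let the populations share their principal axes. This is the *common principal components* (CPC) model of Flury (1984), whose scatter matrices are

$$\Sigma_i=\Gamma\Lambda_i\Gamma^T,\qquad 1\le i\le k, \tag{1.1}$$

with $\Gamma$ orthogonal and each $\Lambda_i$ diagonal. To estimate the axes robustly, one maximizes a pooled measure of spread of the projected data, repeats this in the orthogonal complement of the direction found, and so on.

For one population the method is due to Li and Chen (1985), its influence functions to Croux and Ruiz–Gazen (2005), and its limit distribution to Cui, He and Ng (2003). Boente and Orellana (2001) and Boente, Pires and Rodrigues (2006) adapted it to (1.1). Boente, Molina and Sued (2010), henceforth BMS, extended the results of Cui, He and Ng to $k$ populations. Their Theorem 3.1 gives consistency, and their main result, Theorem 3.2, gives a Bahadur representation. We refer throughout to their manuscript version, which contains the proofs, and have not compared it with the journal text.

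Successive optimizers have also been studied in other settings. Ilmonen, Nordhausen, Oja and Ollila (2012) linearize similar estimating equations in independent component analysis, taking consistency and an expansion of the gradient as hypotheses. Huckemann and Eltzner (2018) treat nested Fréchet means by means of random Lagrange multipliers.

The proof in BMS has eight lemmas. It obtains consistency by an induction that tracks the successive maxima and projects each estimator onto the population constraint set. It then expands the estimating equations and the estimated projections, carrying remainders that depend on the unknown errors, and removes these remainders by a separate proof of root–$N$ consistency. The aim of this paper is to show that two observations make these steps unnecessary.

1. In the coordinates of the estimated basis, the constraint sets are not random. One inequality therefore gives consistency of all the directions together.
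2. The errors $\widehat\beta_m-\beta_m$ satisfy a triangular linear system with no remainder, whose coefficients converge to those of the limiting system. Slutsky's lemma then gives the rate and the representation at once.

We keep two ingredients of the earlier proof: the first order conditions, which BMS take from Cui, He and Ng, and the textbook equicontinuity theorem for classes of finite uniform entropy. No result of either paper is used as a lemma. Our tools are classical. The consistency argument is the usual one for a well separated optimum (van der Vaart, 1998, Theorem 5.7), applied to a gap function in the manner of Nikaidô and Isoda (1955). Writing an estimating equation as a linear equation with random coefficients goes back at least to Cramér (1946). The contribution here is to apply both devices to the whole sequence of constrained maximizations.

The statement in BMS needs some repair. A sign and a square are misprinted (Remarks 2.1 and 2.2). More substantially, their eigenvalue formula omits the effect of estimating the direction, and it is false under their hypotheses alone (Example 3.1). We prove the formula with this term restored, under no additional hypothesis. Their formula holds exactly when the term is negligible, as it is for elliptical populations satisfying (1.1) with an equivariant scale.

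Section 2 sets out the estimators and the assumptions, and Section 3 states the results. The Appendix contains the proofs.

## 2 Successive maximizers of an index: Notation and Assumptions

Let $x_{ij}\sim F_i$, for $1\le j\le n_i$ and $1\le i\le k$, be independent vectors in $\mathbb R^p$. Put $N=\sum_i n_i$, and suppose that $\tau_{iN}=n_i/N\to\tau_i\in(0,1)$. Model (1.1) plays no role before Section 3.2. We write $\mathcal S_p$ for the unit sphere, $e_1,\dots,e_p$ for the canonical basis, and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal S_p$. One dot denotes a gradient and two dots a Hessian.

Fix a projection index $\varsigma$ and a scale functional $\sigma$. Their values at the law of $a^Tx_{i1}$ are $\varsigma_i(a)$ and $\sigma_i(a)$. Their values at the empirical law of $a^Tx_{i1},\dots,a^Tx_{in_i}$ are $\varsigma_{i,n_i}(a)$ and $s_{i,n_i}(a)$. The functions $\varsigma_i$ and $\varsigma_{i,n_i}$ are assumed even. The pooled indices are

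$$\rho=\sum_{i=1}^k\tau_i\,\varsigma_i,\qquad \rho_N=\sum_{i=1}^k\tau_{iN}\,\varsigma_{i,n_i}.$$

Call an orthogonal matrix a *frame* for $f:\mathcal S_p\to\mathbb R$ if each of its columns maximizes $f$ among the unit vectors orthogonal to the preceding columns. Let $\beta=(\beta_1,\dots,\beta_p)$ be a frame for $\rho$, and let $\widehat\beta=(\widehat\beta_1,\dots,\widehat\beta_p)$ be a measurably chosen frame for $\rho_N$. Only the axes matter, so we fix signs by requiring $\widehat\beta_m^T\beta_m\ge0$. The eigenvalues and their estimators are

$$\lambda_{im}=\sigma_i^2(\beta_m),\qquad \widehat\lambda_{im}=s_{i,n_i}^2(\widehat\beta_m).$$

A real or vector valued function $h(x,a)$ is an *$L^r$ kernel* for $F_i$ if it is measurable in $x$, continuous in $a\in\mathcal S_p$, and satisfies

$$E\,h(x_{i1},a)=0,\qquad E\sup_{a\in\mathcal S_p}\|h(x_{i1},a)\|^r<\infty .$$

For such a kernel we write $\bar h(a)=n_i^{-1}\sum_j h(x_{ij},a)$. In the following assumptions $1\le i\le k$, and all remainders are uniform over $\mathcal S_p$.

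**S0.** For some $q\le p$, all frames for $\rho$ have the same first $q$ columns, up to sign.

**S1.** The function $\varsigma_i$ is continuous on $\mathcal S_p$, and so almost surely is $\varsigma_{i,n_i}$. Moreover, $\varsigma_{i,n_i}-\varsigma_i=\bar h_i+o_p(1)$ for an $L^1$ kernel $h_i$.

**S2.** The function $\varsigma_i$ is twice continuously differentiable away from the origin.

**S3.** Almost surely, $\varsigma_{i,n_i}$ is differentiable at each point of $\mathcal S_p$. Moreover, $\dot\varsigma_{i,n_i}-\dot\varsigma_i=\bar h_i^\star+o_p(n_i^{-1/2})$ for an $L^2$ kernel $h_i^\star$.

**S4.** The function $\sigma_i$ is continuous on $\mathcal S_p$, and $s_{i,n_i}^2-\sigma_i^2=\bar h_{i,\sigma}+R_i$, where

- a) $h_{i,\sigma}$ is an $L^1$ kernel and $R_i=o_p(1)$;
- b) $h_{i,\sigma}$ is an $L^2$ kernel and $R_i=o_p(n_i^{-1/2})$.

**S5.** If $h$ is $h_{i,\sigma}$ or a coordinate of $h_i^\star$, the class $\mathcal H=\{h(\cdot,a):a\in\mathcal S_p\}$ with envelope $H=\sup_a|h(\cdot,a)|$ has finite uniform entropy:

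$$\int_0^1\sup_\mu\sqrt{\log \mathcal N\big(\varepsilon\|H\|_{L^2(\mu)},\mathcal H,L^2(\mu)\big)}\;d\varepsilon<\infty .$$

Here $\mathcal N$ is the covering number, and $\mu$ ranges over the finitely supported probabilities with $\|H\|_{L^2(\mu)}>0$.

**Remark 2.1.** These are the assumptions of BMS, without the parts that we do not need. BMS print **S4** for $s_{i,n_i}-\sigma_i$, but their eigenvalue formula and their Section 3.2 use $h_{i,\sigma}$ as the kernel of the squared scale. Our results cover both readings.

The limit is described by the following objects, where $g_m=\dot\rho(\beta_m)$.

- $u_m=-N^{-1/2}\sum_{i=1}^k\sum_{j=1}^{n_i}h_i^\star(x_{ij},\beta_m)$.
- $P_{m+1}=I-\sum_{j\le m}\beta_j\beta_j^T$.
- $B_{jm}=(\beta_j^Tg_m)I+\beta_jg_m^T$.
- $A_m=P_{m+1}\ddot\rho(\beta_m)-(\beta_m^Tg_m)I-\sum_{j<m}(\beta_j^Tg_m)\beta_m\beta_j^T$.

When $A_1,\dots,A_q$ are nonsingular, define $Z_1,\dots,Z_q$ by

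$$A_mZ_m=\sum_{j<m}B_{jm}Z_j+P_{m+1}u_m. \tag{2.1}$$

Then $Z_m=\sum_{\ell\le m}C_{\ell m}u_\ell$, where $C_{mm}=A_m^{-1}P_{m+1}$ and $C_{\ell m}=A_m^{-1}\sum_{j=\ell}^{m-1}B_{jm}C_{\ell j}$ for $\ell<m$. Finally, put

$$\xi_{i,m}(x)=-\sum_{\ell\le m}C_{\ell m}\,h_i^\star(x,\beta_\ell),\qquad\text{so that}\qquad Z_m=N^{-1/2}\sum_{i=1}^k\sum_{j=1}^{n_i}\xi_{i,m}(x_{ij}). \tag{2.2}$$

**Remark 2.2.** The matrices and the recursion (2.1) are those of BMS. The minus sign in (2.2) comes from the one in $u_m$, and is missing from their definition of $\xi_{i,m}$.

## 3 Main results

### 3.1 Consistency and Bahadur Representation

**Theorem 3.1.** *Under **S0**, **S1** and **S4**a), $\widehat\beta_m\xrightarrow{p}\beta_m$ and $\widehat\lambda_{im}\xrightarrow{p}\lambda_{im}$ for $1\le m\le q$ and $1\le i\le k$.*

**Theorem 3.2.** *Suppose that **S0** to **S5** hold, that $N^{1/2}(\tau_{iN}-\tau_i)\to0$ for each $i$, and that $A_1,\dots,A_q$ are nonsingular. Then, for $1\le m\le q$ and $1\le i\le k$,*

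$$\widehat\beta_m-\beta_m=\frac1N\sum_{r=1}^k\sum_{j=1}^{n_r}\xi_{r,m}(x_{rj})+o_p(N^{-1/2}), \tag{3.1}$$

$$\widehat\lambda_{im}-\lambda_{im}=\frac1{n_i}\sum_{j=1}^{n_i}h_{i,\sigma}(x_{ij},\beta_m)+D_{im}+o_p(n_i^{-1/2}), \tag{3.2}$$

*where $D_{im}=\sigma_i^2(\widehat\beta_m)-\sigma_i^2(\beta_m)$.*

*If **S4** is assumed for $s_{i,n_i}-\sigma_i$ instead, both theorems remain true, with the sum in (3.2) multiplied by $2\sigma_i(\beta_m)$.*

By (3.1) and the central limit theorem, the vectors $N^{1/2}(\widehat\beta_m-\beta_m)$, $m\le q$, have a joint centered normal limit with covariance blocks $\sum_r\tau_rE\,\xi_{r,m}(x_{r1})\xi_{r,m'}(x_{r1})^T$.

### 3.2 Eigenvalue estimates under the CPC model

BMS state (3.2) without $D_{im}$. Their formula is therefore valid if and only if $D_{im}=o_p(N^{-1/2})$.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.2, and let $m\le q$.*

*i) If $\sigma_i^2$ is differentiable at $\beta_m$ with gradient $v_{im}$, then $D_{im}=v_{im}^T(\widehat\beta_m-\beta_m)+o_p(N^{-1/2})$. If moreover $v_{im}$ is a multiple of $\beta_m$, then $D_{im}=o_p(N^{-1/2})$.*

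*ii) Suppose that $\sigma$ is scale equivariant and that each $x_{i1}$ is distributed as $\Sigma_i^{1/2}z_i$, with $z_i$ spherical and $\Sigma_i$ as in (1.1). Then $D_{im}=o_p(N^{-1/2})$ for every $i$.*

In case i), substituting (3.1) into (3.2) expresses the eigenvalue errors as sums of independent terms as well. They are then asymptotically normal, jointly with the directions. The next example shows that (1.1) alone does not make $D_{im}$ negligible.

**Example 3.1.** Take $k=p=2$, $q=1$, $n_1=n_2$, $\sigma(G)=(\int y^4\,dG)^{1/4}$ and $\varsigma=\sigma^4$. Let $F_1$ be uniform on the four points $\pm(4,1)$, $\pm(2,-2)$, and let $F_2$ be its reflection in the first axis. Both laws are centered with covariance matrix $\mathrm{diag}(10,5/2)$, so (1.1) holds. We have

$$\varsigma_i(a)=136a_1^4+96a_1^2a_2^2+\tfrac{17}2a_2^4\pm(96a_1^3a_2-24a_1a_2^3),$$

with the plus sign for $i=1$. On the circle, $136-\rho(a)=176a_1^2a_2^2+\frac{255}2a_2^4$. Hence $\beta_1=e_1$ is unique up to sign, and $A_1=\mathrm{diag}(-544,-352)$.

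Assumption **S2** is clear. Assumptions **S1** and **S3** hold without remainder, with $h_i(x,a)=(a^Tx)^4-\varsigma_i(a)$ and its gradient. Both readings of **S4** follow by Taylor expansion, because $\varsigma_i$ is bounded away from zero on the circle and $\|\bar h_i\|_\infty=O_p(n_i^{-1/2})$. All the kernels are continuous and lie in a finite dimensional space of polynomials in $x$, which gives finite uniform entropy (van der Vaart and Wellner, 1996, Lemma 2.6.15 and Theorem 2.6.7). Thus every hypothesis of BMS is met.

The second coordinate of $h_i^\star(x_{i1},e_1)$ equals $\pm160$ with equal probabilities, so $\xi_{i,1}(x_{i1})=\pm\frac5{11}e_2$. The gradient of $\sigma_1^2=\varsigma_1^{1/2}$ at $e_1$ has second coordinate $48/\sqrt{136}\neq0$. By Corollary 3.1 i), $N^{1/2}D_{11}$ has a nondegenerate normal limit. Half of its variance comes from the second sample, so no average over the first sample alone can represent $\widehat\lambda_{11}-\lambda_{11}$.

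## A Appendix

### A.1 Proof of Theorem 3.1

We first recall why $\|\bar h\|_\infty\xrightarrow{p}0$ for a real $L^1$ kernel $h$ (compare Jennrich, 1969). Let $\omega_\delta(x)=\sup_{\|a-b\|\le\delta}|h(x,a)-h(x,b)|$, and let $T$ be a finite $\delta$–net of $\mathcal S_p$. By the law of large numbers,

$$\|\bar h\|_\infty\le\max_{a\in T}|\bar h(a)|+\frac1{n_i}\sum_j\omega_\delta(x_{ij})\xrightarrow{p}E\,\omega_\delta(x_{i1}).$$

The limit tends to $0$ with $\delta$, by dominated convergence. Hence **S1** and $\tau_{iN}\to\tau_i$ give $\|\rho_N-\rho\|_\infty\xrightarrow{p}0$. Likewise, either reading of **S4**a) gives $\|s_{i,n_i}^2-\sigma_i^2\|_\infty\xrightarrow{p}0$.

Let $E_m=\{v\in\mathcal S_p:v_1=\dots=v_{m-1}=0\}$. For an orthogonal matrix $Q$, the unit vectors orthogonal to its first $m-1$ columns are the vectors $Qv$ with $v\in E_m$. So the nonnegative quantity

$$\Delta(f,Q)=\max_{1\le m\le p}\ \sup_{v\in E_m}\{f(Qv)-f(Qe_m)\}$$

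vanishes exactly when $Q$ is a frame for $f$. Since $\Delta(\rho_N,\widehat\beta)=0$,

$$\Delta(\rho,\widehat\beta)\le2\|\rho_N-\rho\|_\infty\xrightarrow{p}0. \tag{A.1}$$

Given $\varepsilon>0$, let $K$ be the compact set of orthogonal $Q$ such that $\min_\pm\|Qe_m\pm\beta_m\|\ge\varepsilon$ for some $m\le q$. The function $\Delta(\rho,\cdot)$ is continuous, because $\rho$ is uniformly continuous on $\mathcal S_p$. By **S0** it has no zero in $K$, so it is bounded away from zero there. Thus (A.1) gives $P(\widehat\beta\in K)\to0$, which is the consistency of the directions. Finally,

$$|\widehat\lambda_{im}-\lambda_{im}|\le\|s_{i,n_i}^2-\sigma_i^2\|_\infty+|\sigma_i^2(\widehat\beta_m)-\sigma_i^2(\beta_m)|\xrightarrow{p}0.\qquad\square$$

### A.2 Proof of Theorem 3.2

Put $d_m=\widehat\beta_m-\beta_m$ and $\widehat g_m=\dot\rho_N(\widehat\beta_m)$. Define

$$\widehat u_m=N^{1/2}\{\dot\rho(\widehat\beta_m)-\widehat g_m\},\qquad \widehat H_m=\int_0^1\ddot\rho(\beta_m+td_m)\,dt,$$

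$$\widehat B_{jm}=(\widehat\beta_j^T\widehat g_m)I+\beta_j\widehat g_m^T,\qquad \widehat A_m=P_{m+1}\widehat H_m-\widehat B_{mm}+\tfrac12(\beta_m^Tg_m)\,\beta_m(\widehat\beta_m+\beta_m)^T .$$

The segment in the integral avoids the origin because $\widehat\beta_m^T\beta_m\ge0$. The following lemma is the finite sample form of (2.1).

**Lemma A.1.** *If **S2** holds and $\rho_N$ is differentiable at each point of $\mathcal S_p$, then*

$$\widehat A_md_m=\sum_{j<m}\widehat B_{jm}d_j+N^{-1/2}P_{m+1}\widehat u_m. \tag{A.2}$$

*Proof.* For $\ell>m$, the function $t\mapsto\rho_N(\widehat\beta_m\cos t+\widehat\beta_\ell\sin t)$ is maximal at $t=0$, so $\widehat\beta_\ell^T\widehat g_m=0$. The same argument applies to $\rho$. Therefore

$$\widehat g_m=\sum_{j\le m}\widehat\beta_j\widehat\beta_j^T\widehat g_m,\qquad g_m=\sum_{j\le m}\beta_j\beta_j^Tg_m. \tag{A.3}$$

We compute $P_{m+1}\widehat g_m$ in two ways. The first equality in (A.3) gives

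$$P_{m+1}\widehat g_m=\sum_{j\le m}(\widehat\beta_j\widehat\beta_j^T-\beta_j\beta_j^T)\widehat g_m=\sum_{j\le m}(d_j\widehat\beta_j^T+\beta_jd_j^T)\widehat g_m=\sum_{j\le m}\widehat B_{jm}d_j .$$

The second says that $P_{m+1}g_m=0$. Since $\widehat g_m=g_m+\widehat H_md_m-N^{-1/2}\widehat u_m$, it gives

$$P_{m+1}\widehat g_m=P_{m+1}\widehat H_md_m-N^{-1/2}P_{m+1}\widehat u_m .$$

Equating the two expressions yields (A.2), because the last term of $\widehat A_m$ annihilates $d_m$: indeed $(\widehat\beta_m+\beta_m)^Td_m=\|\widehat\beta_m\|^2-\|\beta_m\|^2=0$. $\square$

It remains to let $N\to\infty$ in (A.2). As in BMS, we use the uniform entropy central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.5.2 and Section 2.1.2), in the following form. If a real $L^2$ kernel $h$ for $F_i$ satisfies the entropy bound in **S5**, then for every $\varepsilon>0$,

$$\lim_{\delta\downarrow0}\limsup_{n_i\to\infty}P\Big(\sup_{\|h(\cdot,a)-h(\cdot,b)\|_{L^2(F_i)}<\delta}n_i^{1/2}|\bar h(a)-\bar h(b)|>\varepsilon\Big)=0 .$$

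The map $a\mapsto h(\cdot,a)$ is continuous pointwise, and also in $L^2(F_i)$ by dominated convergence. So the suprema can be taken over countable sets, as the measurability condition of that theorem requires. The same continuity and Theorem 3.1 give, for $m\le q$,

$$\bar h(\widehat\beta_m)=\bar h(\beta_m)+o_p(N^{-1/2})\qquad\text{for }h=h_i^\star\text{ and }h=h_{i,\sigma}. \tag{A.4}$$

*Proof of (3.1).* By **S3**, (A.4) and $N^{1/2}(\tau_{iN}-\tau_i)\to0$,

$$\widehat u_m=-N^{1/2}\sum_i\tau_{iN}(\dot\varsigma_{i,n_i}-\dot\varsigma_i)(\widehat\beta_m)-N^{1/2}\sum_i(\tau_{iN}-\tau_i)\dot\varsigma_i(\widehat\beta_m)=u_m+o_p(1).$$

The vectors $u_m$ have bounded second moments, so $u_m$ and $Z_m$ are $O_p(1)$. It follows that $\widehat g_m=\dot\rho(\widehat\beta_m)-N^{-1/2}\widehat u_m\xrightarrow{p}g_m$. With **S2** and Theorem 3.1, this gives $\widehat B_{jm}\xrightarrow{p}B_{jm}$ for $j\le m$, and

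$$\widehat A_m\xrightarrow{p}P_{m+1}\ddot\rho(\beta_m)-(\beta_m^Tg_m)I-\beta_m\{g_m-(\beta_m^Tg_m)\beta_m\}^T=A_m,$$

where the last equality is (A.3). In particular, $\widehat A_m$ is invertible with probability tending to one. If $N^{1/2}d_j=Z_j+o_p(1)$ for all $j<m$, which is vacuous when $m=1$, then (A.2), Slutsky's lemma and (2.1) give

$$N^{1/2}d_m=\widehat A_m^{-1}\Big(\sum_{j<m}\widehat B_{jm}N^{1/2}d_j+P_{m+1}\widehat u_m\Big)=Z_m+o_p(1).$$

This therefore holds for every $m\le q$, and by (2.2) it is (3.1).

*Proof of (3.2).* By **S4** and (A.4),

$$\widehat\lambda_{im}-\lambda_{im}-D_{im}=(s_{i,n_i}^2-\sigma_i^2)(\widehat\beta_m)=\bar h_{i,\sigma}(\beta_m)+o_p(n_i^{-1/2}).$$

Under the other reading of **S4**, the last expression, which is $O_p(n_i^{-1/2})$, equals $(s_{i,n_i}-\sigma_i)(\widehat\beta_m)$ instead. It then suffices to multiply it by $(s_{i,n_i}+\sigma_i)(\widehat\beta_m)=2\sigma_i(\beta_m)+o_p(1)$. $\square$

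### A.3 Proof of Corollary 3.1

i) By (3.1), $d_m=O_p(N^{-1/2})$, which gives the first claim. The second follows from $\beta_m^Td_m=-\|d_m\|^2/2$.

ii) The variable $a^Tx_{i1}$ is distributed as $(a^T\Sigma_ia)^{1/2}$ times the first coordinate of $z_i$. So $\varsigma_i(a)$ depends on $a$ only through $a^T\Sigma_ia$, and $\sigma_i^2(a)=c_i\,a^T\Sigma_ia$ for a constant $c_i$.

Choose a column $\gamma$ of $\Gamma$ with $\gamma^T\beta_m\ne0$, and let $R=I-2\gamma\gamma^T$. Then $R\Sigma_iR=\Sigma_i$ for all $i$, so $R$ preserves $\rho$ and $R\beta$ is a frame for $\rho$. By **S0**, $R\beta_m=\pm\beta_m$. The choice of $\gamma$ excludes the plus sign, whence $\beta_m=\pm\gamma$. The gradient $2c_i\Sigma_i\beta_m$ is thus a multiple of $\beta_m$, and i) applies. $\square$

## References

[1] Boente, G., Molina, J. & Sued, M. (2010). On the asymptotic behavior of general projection–pursuit estimators under the common principal components model. *Statistics and Probability Letters*, **80**, 228–235.

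[2] Boente, G. & Orellana, L. (2001). A robust approach to common principal components. In *Statistics in Genetics and in the Environmental Sciences*, pp. 117–147. Basel: Birkhäuser.

[3] Boente, G., Pires, A. M. & Rodrigues, I. M. (2006). General projection–pursuit estimators for the common principal components model: influence functions and Monte Carlo study. *Journal of Multivariate Analysis*, **97**, 124–147.

[4] Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

[5] Croux, C. & Ruiz–Gazen, A. (2005). High breakdown estimators for principal components: the projection–pursuit approach revisited. *Journal of Multivariate Analysis*, **95**, 206–226.

[6] Cui, H., He, X. & Ng, K. W. (2003). Asymptotic distributions of principal components based on robust dispersions. *Biometrika*, **90**, 953–966.

[7] Flury, B. (1984). Common principal components in $k$ groups. *Journal of the American Statistical Association*, **79**, 892–898.

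[8] Huckemann, S. F. & Eltzner, B. (2018). Backward nested descriptors asymptotics with inference on stem cell differentiation. *Annals of Statistics*, **46**, 1994–2019.

[9] Ilmonen, P., Nordhausen, K., Oja, H. & Ollila, E. (2012). On asymptotics of ICA estimators and their performance indices. arXiv:1212.3953.

[10] Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, **40**, 633–643.

[11] Li, G. & Chen, Z. (1985). Projection–pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. *Journal of the American Statistical Association*, **80**, 759–766.

[12] Nikaidô, H. & Isoda, K. (1955). Note on non-cooperative convex games. *Pacific Journal of Mathematics*, **5**, 807–815.

[13] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[14] van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.
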